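# Two spectral gradient projection methods for constrained monotone equations: a short proof of their linear rate under local error bound and Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Duan introduced two spectral gradient projection methods for solvable, continuous equations with convex constraints. The first is for strongly monotone mappings, and the second is for monotone Lipschitz mappings. Their main theorem says that both methods converge to a solution, and that the rate is linear if an error bound and a Lipschitz condition hold near the limit. We give one short proof for both methods. It rests on three inequalities for a single iteration, which give convergence by continuity and give the rate by local Lipschitz continuity. Like the original proof, ours needs the mapping to be continuous on a closed set containing the feasible set and the trial points, and needs the monotonicity inequality between accepted trial points and solutions. An example shows that this last requirement cannot be omitted.

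**Keywords:** constrained equations; spectral gradient method; projection method; error bound; linear convergence

## 1 Introduction

Let $C\subseteq R^n$ be nonempty, closed and convex, and let $F$ be a continuous mapping with values in $R^n$. The problem studied here, written CES$(F,C)$, is to find $x^*$ with

$$F(x^*)=0,\qquad x^*\in C. \tag{1}$$

For monotone $F$, many methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [1]. A line search finds a hyperplane that separates the iterate from the solutions, and the iterate is projected onto it. Wang *et al.* [2] treated convex constraints and obtained a linear rate. Yu *et al.* [3] combined the technique with a step size of Barzilai and Borwein [4]. Liu and Duan [5] then gave one method for each of the two Barzilai-Borwein step sizes, and proved the theorem described in the abstract. Later work includes a short analysis for a different line search [6] and general frameworks for methods of this type [7, 8].

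The proof in [5] analyzes a failed line search test three times. The first analysis shows that the search stops. The second excludes $\liminf\|F(x_k)\|>0$ by a contradiction involving limits of points and directions. The third bounds the step sizes from below. A further chain of estimates, through the nearest solution, controls $F$ at the trial point. The whole argument must then be repeated for the second method. Recent work retains this pattern: see Jin *et al.* [9, Section 4] and, for global convergence, Hamiss *et al.* [10, Theorem 1].

Can one analysis of the line search do all of this work? We show that it can. The two line searches of [5] are the same test in a suitable parameter, and one application of the Cauchy-Schwarz inequality to that test gives the residual bound (5) below. This bound contains no local Lipschitz constant, so it serves for both global convergence and the rate. The contradiction argument, the limit directions, the separate step size lemma and the estimate of $F$ through the nearest solution are then unnecessary.

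The contribution is this shorter route, and its ingredients are familiar. Inequalities of the forms (6) and (7) go back to [1, 2] and underlie [5]. The closest relative of our use of (5) that we know is [10, Theorem 2], where the rejected step bounds the residual for another method, under global Lipschitz continuity. Johnstone and Eckstein [11] analyze backtracking under continuity alone for projective splitting. The passage from distances to iterates at the end of our proof is a standard property of Fejér monotone sequences [12].

Section 2 recalls the methods and proves global convergence, and Section 3 proves the rate. Neither relies on a result from the papers above. Section 4 contains the example, and Section 5 concludes.

## 2 Algorithm and convergence analysis

We write $\|\cdot\|$ for the Euclidean norm and $C^*$ for the solution set of (1). The projection $P_C$ onto $C$ is nonexpansive. The assumptions listed in [5] are the following, with constants $L,\eta>0$.

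(A1) $C^*\ne\emptyset$.

(A2) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.

(A3) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.

(A4) $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$.

The methods also evaluate $F$ at trial points, which may lie outside $C$. We therefore state a hypothesis that [5] uses tacitly, in its inequality (18) and in its continuity arguments.

(A5) $F$ is defined and continuous on a closed set $D$ containing $C$ and all trial points. Moreover, $\langle F(z_k),z_k-p\rangle\ge0$ for each accepted trial point $z_k$ and each $p\in C^*$.

This holds if $F$ is continuous and monotone on $R^n$. Under (A2), it also holds with $D=C$ if the trial points stay in $C$. Thus both natural readings of [5] are covered.

**Algorithms 2.1 and 2.2** ([5])

Step 0. Take $x_0\in C$, $\rho\in(0,1)$, $0<\sigma<r<1$, $\gamma\in(0,2)$ and $0<\beta_{\min}<\beta_{\max}$. Put $\beta_0=\theta_0=1$ and $k=0$.

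Step 1. Terminate if $F(x_k)=0$.

Step 2. Put $d_k=-\theta_kF(x_k)$. Here, for $k\ge1$, with $s=x_k-x_{k-1}$ and $y=F(x_k)-F(x_{k-1})$,

$$\theta_k=\frac{\langle s+ry,y\rangle}{\|y\|^2}\ \text{ in Algorithm 2.1},\qquad \theta_k=\frac{\|s\|^2}{\langle s,y+rs\rangle}\ \text{ in Algorithm 2.2}.$$

Step 3. Try $u=x_k+\beta_k\rho^md_k$ for $m=0,1,\dots$. Accept as $z_k$ the first $u$ with

$$-\langle F(u),d_k\rangle\ge\begin{cases}\sigma\|F(x_k)\|^2&\text{in Algorithm 2.1},\\ \sigma\|d_k\|^2&\text{in Algorithm 2.2}.\end{cases}$$

Step 4. Put

$$x_{k+1}=P_C\left[x_k-\gamma\,\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}\,F(z_k)\right].$$

Pick any $\beta_{k+1}\in[\beta_{\min},\beta_{\max}]$, increase $k$ by one, and return to Step 1.

For Algorithm 2.2, [5] requires $\sigma<r^2/(L+r)$, which implies our condition $\sigma<r$.

**Remark 2.1** The two algorithms have a common form. Put $\lambda_k=\theta_k$ in Algorithm 2.1 and $\lambda_k=1/\theta_k$ in Algorithm 2.2. Both tests in Step 3 become

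$$\lambda_k\langle F(u),F(x_k)\rangle\ge\sigma\|F(x_k)\|^2. \tag{2}$$

Suppose that $k\ge1$ and $s\ne0$. In Algorithm 2.1, (A4) gives $\|y\|\ge\eta\|s\|>0$, so $\lambda_k-r=\langle s,y\rangle/\|y\|^2\in[0,1/\eta]$. In Algorithm 2.2, (A2) and (A3) give $\lambda_k-r=\langle s,y\rangle/\|s\|^2\in[0,L]$. Under these respective assumptions there are therefore positive constants $\Lambda,a,b$ such that

$$r\le\lambda_k\le\Lambda,\qquad a\le\beta_k\theta_k\le b \tag{3}$$

whenever $k=0$ or $x_k\ne x_{k-1}$.

We measure an iteration by the length of its trial step and by the distance from $x_k$ to its hyperplane:

$$\ell_k=\|x_k-z_k\|,\qquad h_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|}.$$

Let $w_k$ be the last point rejected in Step 3, with $w_k=x_k$ if none is rejected. Then

$$\|x_k-w_k\|\le\ell_k/\rho. \tag{4}$$

**Lemma 2.1** *Assume* (A1), (A2) *and* (A5), *together with* (A4) *for Algorithm 2.1 or* (A3) *for Algorithm 2.2. Then the algorithm is well defined, and there is $K>0$ such that, at every iteration with $F(x_k)\ne0$,*

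$$\|F(x_k)\|\le K\big(\ell_k+\|F(x_k)-F(w_k)\|\big), \tag{5}$$

$$0<\ell_k^2\le Kh_k\|F(z_k)\|, \tag{6}$$

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\gamma(2-\gamma)h_k^2\quad\text{for all }p\in C^*. \tag{7}$$

*Proof* Take $K=\max\{r/(r-\sigma),\,1/a,\,\Lambda b/\sigma\}$. Suppose inductively that (3) holds at iteration $k$.

A rejected point $u$ has $\langle F(u),F(x_k)\rangle<(\sigma/r)\|F(x_k)\|^2$ by (2) and (3). Subtracting from $\|F(x_k)\|^2$ and applying the Cauchy-Schwarz inequality gives

$$(1-\sigma/r)\|F(x_k)\|<\|F(x_k)-F(u)\|.$$

By continuity this fails for $u$ near $x_k$, so the search stops. If some point was rejected, taking $u=w_k$ gives (5). Otherwise $\ell_k\ge a\|F(x_k)\|$, which also gives (5).

The accepted point is $z_k=x_k-tF(x_k)$ with $0<t\le b$. By (2) and (3),

$$\langle F(z_k),x_k-z_k\rangle\ge\frac{\sigma t}{\Lambda}\|F(x_k)\|^2\ge\frac{\sigma}{\Lambda b}\,\ell_k^2>0.$$

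Hence $F(z_k)\ne0$, and (6) holds.

Put $v=F(z_k)/\|F(z_k)\|$. Then $x_{k+1}=P_C[x_k-\gamma h_kv]$, and $\langle v,x_k-p\rangle\ge h_k$ by (A5). Therefore

$$\|x_{k+1}-p\|^2\le\|x_k-p-\gamma h_kv\|^2\le\|x_k-p\|^2-2\gamma h_k^2+\gamma^2h_k^2,$$

which is (7). Since $h_k>0$, it follows that $x_{k+1}\ne x_k$, so (3) holds at the next iteration. □

**Theorem 2.1** *Under the assumptions of Lemma 2.1, each algorithm either terminates at a solution or generates a sequence converging to some $x^*\in C^*$.*

*Proof* Let the sequence be infinite. By (7), $\{x_k\}$ is bounded and $h_k\to0$. Since $F$ is bounded on bounded subsets of $D$ and $\ell_k\le b\|F(x_k)\|$, the sequences $\{z_k\}$ and $\{F(z_k)\}$ are bounded. So (6) gives $\ell_k\to0$.

Let a subsequence of $\{x_k\}$ converge to $x^*\in C$. By (4), $w_k\to x^*$ along the same subsequence, and passing to the limit in (5) gives $F(x^*)=0$. By (7), $\|x_k-x^*\|$ is decreasing, so the whole sequence converges to $x^*$. □

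## 3 Convergence rate

Now let $\{x_k\}$ be infinite, let $x^*$ be its limit, and put $e_k=\operatorname{dist}(x_k,C^*)$. The set $C^*$ is closed, so this distance is attained and positive. We use conditions (24) and (25) of [5].

**Assumption 3.1** There are $c,L_1>0$ and a ball $N$ of positive radius centered at $x^*$ such that

$$c\operatorname{dist}(x,C^*)\le\|F(x)\|\quad\text{for }x\in N\cap C, \tag{8}$$

$$\|F(x)-F(y)\|\le L_1\|x-y\|\quad\text{for }x,y\in N\cap D. \tag{9}$$

**Theorem 3.1** *Under the assumptions of Lemma 2.1 and Assumption 3.1, for either algorithm there is $q\in(0,1)$ such that, for all large $k$,*

$$e_{k+1}\le qe_k\qquad\text{and}\qquad\|x_k-x^*\|\le2e_k.$$

*Thus $\operatorname{dist}(x_k,C^*)\to0$ Q-linearly and $x_k\to x^*$ R-linearly.*

*Proof* Since $x_k\to x^*$ and $\ell_k\to0$, the points $x_k,z_k,w_k$ lie in $N$ for large $k$. For these $k$, (4), (5) and (9) give

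$$\|F(x_k)\|\le K(1+L_1/\rho)\ell_k,\qquad\|F(z_k)\|\le\|F(x_k)\|+L_1\ell_k.$$

Both norms are thus at most $M\ell_k$, where $M=K(1+L_1/\rho)+L_1$. Now (6) gives $\ell_k\le KMh_k$, so by (8),

$$ce_k\le\|F(x_k)\|\le M\ell_k\le KM^2h_k.$$

Let $p\in C^*$ be nearest to $x_k$. By (7),

$$0<e_{k+1}^2\le\|x_{k+1}-p\|^2\le\left(1-\frac{\gamma(2-\gamma)c^2}{K^2M^4}\right)e_k^2.$$

The factor in parentheses therefore lies in $(0,1)$, and we take $q$ to be its square root. Finally, (7) gives $\|x_j-p\|\le e_k$ for all $j\ge k$. Hence $\|x^*-p\|\le e_k$ and $\|x_k-x^*\|\le2e_k$. □

**Remark 3.1** Theorem 2.1 contains Theorems 2.1 and 2.2 of [5], and Theorem 3.1 contains Theorems 3.1 and 3.2 of [5]. (The last of these prints "Algorithm 2.1", but its hypotheses concern Algorithm 2.2.) The restriction on $c$ in [5, (26)] is not needed. The lower bound on the step sizes in [5] is a by-product, being equivalent to a bound of the form $\|F(x_k)\|\le M\ell_k$.

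**Remark 3.2** Under (A4), $C^*=\{x^*\}$ and (8) holds with $c=\eta$. For Algorithm 2.1, therefore, (9) is the only extra hypothesis in Theorem 3.1, and the iterates themselves converge Q-linearly.

## 4 An example

The following example is not part of the proof. It shows that the theorems of [5] are false if monotonicity is required only on $C$ and the inequality in (A5) is dropped.

Let

$$C=R\times\{0\},\qquad F(\xi,\zeta)=(\xi+\zeta,\ \xi-2\zeta).$$

This mapping is linear and invertible, so $C^*=\{0\}$, and the inequalities in (8) and (9) hold on all of $R^2$. Assumptions (A1)-(A4) hold with $\eta=1$ and $L=3$.

Take $x_0=(1,0)$, $r=1/2$, $\sigma=1/20$ and $[\beta_{\min},\beta_{\max}]=[1,2]$, with any admissible $\rho$ and $\gamma$. These values meet all the parameter restrictions of [5]. If $x_k\ne x_{k-1}$, then $\theta_k=1$ in Algorithm 2.1 and $\theta_k=2/3$ in Algorithm 2.2. Choose $\beta_k=1/\theta_k$.

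At $x_k=(\xi,0)$ with $\xi>0$, we have $F(x_k)=(\xi,\xi)$. The first trial point is $u=(0,-\xi)$, where $F(u)=(-\xi,2\xi)$. The test (2) reads $\lambda_k\xi^2\ge2\sigma\xi^2$, and it holds because $\lambda_k\ge1$. Step 4 gives

$$x_{k+1}=P_C\Big[(\xi,0)-\frac{\gamma}{5}(-\xi,2\xi)\Big]=\Big(1+\frac\gamma5\Big)x_k.$$

Both algorithms therefore diverge. The only hypothesis of Theorem 2.1 that fails is the inequality in (A5), since $\langle F(z_k),z_k\rangle=-2\xi^2$.

## 5 Conclusions

Under the hypotheses used in [5], the convergence theory of both methods follows from (5)-(7). Continuity turns these inequalities into the statements that $h_k\to0$, that $\ell_k\to0$, and that cluster points are solutions. The local Lipschitz condition and the error bound turn the same inequalities into $\ell_k=O(h_k)$ and $e_k=O(\ell_k)$, which give the linear rate.
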